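# PAC-Bayes Certificates for Implicit Posteriors: How Many Draws Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit posterior is known only through its draws, so the KL term of its PAC-Bayes bound cannot be evaluated. We ask how tight a valid risk bound can be when it is computed, by any method, from $m$ training examples and $N$ posterior draws. Consider linear classifiers in dimension $d$, a Gaussian prior, and posteriors whose KL divergence is at most $K\in[1,d]$. For sample sizes polynomial in $d$, we prove that the smallest possible gap between the bound and the training error has order

$$\min\Big\{1,\ \sqrt{K/m}+1/\sqrt N+\sqrt{d/(m+N)}\Big\}.$$

With no more draws than examples, nothing improves on the order of the VC bound. The lower bound extends to networks with a dense Gaussian first layer. For ReLU networks of fixed depth, the number of draws needed is governed by the input dimension and grows at most logarithmically with the width. About $\sqrt{m/K}$ unlabelled inputs remove the dependence on dimension. For linear classifiers we determine the full trade-off between draws, examples and unlabelled inputs, up to a logarithmic factor in one regime.

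## 1 Introduction

A learner with few examples cannot spare many of them for testing. PAC-Bayes theory [2] offers an alternative: it bounds the risk of a randomised predictor by its training error and the KL divergence between its posterior and a prior. This requires a posterior with a tractable density, which in practice usually means a diagonal Gaussian.

Nguyen, Do and Carneiro [1] lift this restriction in their meta-learning algorithm SImPa. Each task-specific posterior is the output law of a generator network. A second network, the critic, estimates the KL term from 512 draws by maximising the Donsker–Varadhan functional.

That estimate does not inherit the PAC-Bayes guarantee. The functional bounds the divergence from below, whereas the guarantee needs an upper bound. The true divergence is in fact infinite, because a Lipschitz generator maps its 128-dimensional latent cube onto a null set of the weight space (compare [3]). Neither observation rules out a better use of the draws, since our interest is in the risk. This leads to our question: *how many draws from a posterior are needed to certify what PAC-Bayes would certify from its density?*

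We answer it for a single binary classification task through (i) a lower bound that applies to every certificate computed from draws, and (ii) certificates that attain this bound. The main step plants polynomially many slightly biased directions in a posterior without detectably changing the law of its draws.

## 2 Related Work

One line of work concerns variational estimates of divergences. McAllester and Stratos [4] show that a distribution-free, high-confidence lower bound on KL from $N$ samples is at most of order $\ln N$. This limits divergence estimation but leaves open the certification of risk. Viallard et al. [5] prove PAC-Bayes bounds with restricted classes of critics, stated in terms of the exact posterior. Our Proposition 1 applies their recipe to draws, with the $\ell_1$ penalty of regularised maximum entropy [6]. Our lower bound covers every choice of critic.

A second line bounds risk through disagreement on unlabelled data [7]. Bazinet, Zantedeschi and Germain [8] certify an arbitrary model through a PAC-Bayes surrogate, and our validity argument is of the same kind. Their bound is as small as the disagreement that is measured. We give a rule for choosing the surrogate from draws, prove that its disagreement is small, and show that the resulting rate is optimal. Approximating a mixture by a number of draws set by the dual VC dimension is an idea used in [9].

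A third line proves impossibility results. Gastpar et al. [10] rule out uniformly tight generalisation bounds in overparameterised settings. We require tightness only for posteriors of small divergence, which is achievable when the density is known. Our lower bound is technically closer to distribution testing. Gollakota, Klivans and Kothari [11] bound the sample complexity of testable learning by a birthday argument, which loses a square root. Diakonikolas, Kane and Stewart [12, Section 7] prove a lower bound linear in $d$ for detecting one hidden non-Gaussian direction. One direction is insufficient here, because an input of appreciable probability would appear in the training set. We therefore hide up to polynomially many at once, using second-order concentration in the spirit of [13].

## 3 Background

### 3.1 Data and risks

A task is a distribution $\mathcal D$ on $\mathbb R^d\times\{0,1\}$, and $S\sim\mathcal D^m$ is its training set. Weights $w$ define a classifier $h_w:\mathbb R^d\to\{0,1\}$, and $P$ is a fixed prior. A distribution $R$ over weights has mean prediction $f_R(x)=\mathbb E_{w\sim R}h_w(x)$.

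For $f$ with values in $[0,1]$, let $L_{\mathcal D}(f)=\mathbb E|f(x)-y|$ and let $L_S(f)$ be its empirical version. Both are affine in $f$, since $|f-y|=y+(1-2y)f$. Thus $L_{\mathcal D}(R):=L_{\mathcal D}(f_R)$ is the Gibbs risk. We write $\|f\|_{\mathcal D}$ and $\|f\|_S$ for the population and sample means of $|f|$.

The letter $C$ and the symbol $\lesssim$ refer to absolute constants. As usual, suprema and approximate minimisers are assumed measurable.

### 3.2 PAC-Bayes bound for a known posterior

For $t\ge1$, put $\kappa(R)=\sqrt{(\mathrm{KL}(R\|P)+t)/m}$. With probability at least $1-2e^{-t}$,

$$L_{\mathcal D}(R)\le L_S(R)+4\kappa(R)\qquad\text{for all }R. \tag{1}$$

This form is essentially that of [14], and Lemma 4 includes a proof. Our benchmark for posteriors of divergence at most $K\geq1$ is therefore $\sqrt{K/m}$.

### 3.3 Certificates from draws

A *learner* is any map $S\mapsto Q_S$. We observe $S$, conditionally independent draws $w_1,\dots,w_N\sim Q_S$, and an independent sample $U$ of $u\ge0$ unlabelled inputs from $\mathcal D$. Throughout,

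$$p=\frac1{u+1},\qquad \hat f=\frac1N\sum_{j=1}^Nh_{w_j}.$$

The sample mean $\|f\|_U$ is taken to be zero when $u=0$.

**Definition.** A *certificate* $B$ is a possibly randomised function of these observations. It is *valid at level* $\delta$ if $\Pr(L_{\mathcal D}(Q_S)\le B)\ge1-\delta$ for every task and every learner. The *optimal slack* $s^*=s^*(K,m,N,u)$ is the infimum of the numbers $s$ for which some certificate, valid at level $1/10$, satisfies

$$\Pr\big(B\le L_S(Q_S)+s\big)\ge 9/10$$

for every task and every learner with $\mathrm{KL}(Q_S\|P)\le K$ for all $S$.

**Remark 1.** As in (1), validity must hold for all learners, while tightness is required only at small divergence. This includes learners that know inputs absent from $S$, as a meta-learner may. The certificate knows the prior and the architecture, and its computation is unrestricted.

## 4 Methodology

### 4.1 A lower bound for every certificate

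Suppose $h_w(x)=F(Wx,V)$ with $w=(W,V)$. Under the prior, $W$ has independent standard normal entries and is independent of $V$. The variable $V$ holds the biases and later layers, and the prior scale is absorbed into $F$. Define

$$\rho=\mathbb E_V\big|\mathbb E_{z\sim\mathcal N(0,I)}[zF(z,V)]\big|,$$

where $|\cdot|$ is the Euclidean norm. Linear classifiers have $\rho=1/\sqrt{2\pi}$.

**Theorem 1.** *For $A\ge1$ and $\rho_0>0$ there are $c>0$ and $d_0$ with the following property. Suppose $\rho\ge\rho_0$, $d\ge d_0$ and $m,N,u+1\le d^A$. For every certificate valid at level $1/10$, there is a task on which the learner $Q_S=P$ has $L_S(P)=L_{\mathcal D}(P)$ almost surely, and yet*

$$\Pr\left(B\ge L_S(P)+c\,p\min\Big\{1,\sqrt{\frac d{N+pm}}\Big\}\right)\ge\frac12 .$$

*Proof sketch.* We (i) construct a one-dimensional tilt that changes predictions while preserving many moments, (ii) show that many such tilts are jointly undetectable, and (iii) place them at inputs missing from $S$. The certificate must allow for the tilted posterior even when the draws come from $P$. Appendix A gives the complete proof.

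**Remark 2.** Let $u=0$, and let $m,N\le d$ both tend to infinity. Take any estimate of KL that is $o(m)$ in probability when the draws come from $P$. Substituting it into (1), with any $o(1)$ Monte Carlo correction, gives a gap of $o(1)$ at the prior. By Theorem 1, the resulting rule is invalid for some task and learner.

### 4.2 A certificate based on a surrogate posterior

Let $d^*$ be the dual VC dimension, that is, the VC dimension of the functions $w\mapsto h_w(x)$ indexed by $x$. The VC theorem [15] gives an absolute constant $C_1$ such that, with probability at least $1-e^{-t}$,

$$\|\hat f-f_{Q_S}\|_\infty\le\eta:=\min\big\{1,\,C_1\sqrt{(d^*+t)/N}\big\}. \tag{2}$$

**Algorithm 1.** Write $\Delta_R=f_R-\hat f$.

1. Without using $U$, choose $R$ with $J(R)\le2\inf J$, where
$$J(R)=\kappa(R)+\|\Delta_R\|_S+tp\|\Delta_R\|_\infty .$$
2. Return
$$B=L_S(R)+4\kappa(R)+2\|\Delta_R\|_U+4tp\|\Delta_R\|_\infty+\sqrt{t/(2N)}.$$

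**Theorem 2.** *The following hold for any class of classifiers and any prior.*

*(a) Algorithm 1 is valid at level $4e^{-t}$.*

*(b) With probability at least $1-6e^{-t}$, simultaneously for all distributions $Q'$,*

$$B\le L_S(Q_S)+C\Big[\kappa(Q')+t\|f_{Q_S}-f_{Q'}\|_\infty+\sqrt{t/N}+tp\eta\Big].$$

*(c) Suppose the class has VC dimension $v\ge1$, $m\ge3$ and $t=5$. A modified certificate, valid at level $5e^{-5}$, satisfies (b) with $tp\eta$ replaced by $\sqrt{pv\ln^3(m)/m}$.*

*Proof sketch.* The surrogate is fitted on $S$ and checked on $U$. Agreement between two posteriors of small divergence generalises, so the check only has to confirm that a non-negative mean is small. This costs $1/u$ instead of $1/\sqrt u$. Appendix B gives the complete proof.

**Remark 3.** Taking $Q'=Q_S$ compares the certificate with (1). Other choices cover singular generators such as those of [1]: it suffices that their predictions be close to those of some posterior of small divergence.

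### 4.3 A valid critic

When $u=0$, the rate in Theorem 2(b) with $Q'=Q_S$ can also be reached with a critic, up to a term $\sqrt{\ln(m)/m}$. For a finite signed measure $\nu$ on inputs, with total variation norm $\|\nu\|$, let $\phi_\nu(w)=\int h_w\,d\nu$. This is a network whose hidden units are copies of the base classifier. Define

$$\widehat K=\sup_\nu\Big\{\frac1N\sum_j\phi_\nu(w_j)-\ln\mathbb E_Pe^{\phi_\nu}-\eta\|\nu\|\Big\}.$$

**Proposition 1.** *For $m\ge8$, with probability at least $1-3e^{-t}$, both $\widehat K\le\mathrm{KL}(Q_S\|P)$ and*

$$L_{\mathcal D}(Q_S)\le L_S(\hat f)+\sqrt{\frac{\widehat K+\ln(2\sqrt m)+t}{2m}}+2\eta+\sqrt{\frac t{2N}} .$$

The proof is in Appendix B.3. A lower estimate of KL can thus be used safely if it maximises over these critics and the correction $2\eta$ is added.

## 5 Evaluation on Two Base Models

### 5.1 Linear classifiers

**Theorem 3.** *Let $h_w(x)=\mathbb 1[\langle w,x\rangle>0]$ and $P=\mathcal N(0,\sigma^2I_d)$. Fix $A\ge1$, and suppose $d\ge d_0(A)$, $1\le K\le d$ and $m,N,u+1\le d^A$. Set*

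$$\mathcal R=\min\left\{1,\ \sqrt{\frac Km}+\frac1{\sqrt N}+p\min\Big\{1,\sqrt{\frac d{N+pm}}\Big\}\right\}.$$

*Then $s^*\ge c_A\mathcal R$ for some $c_A>0$. If $u=0$ or $pm\le N+d$, then $s^*\le C\mathcal R$. In the remaining case, $s^*\le C\mathcal R\ln^{3/2}m$.*

The proof is in Appendix C.1. For $K=o(\min\{d,m\})$, the theorem has three consequences.

- If $u=0$ and $N\le m$, the optimal slack has the order of the VC bound plus Monte Carlo error. Closeness to the prior brings no gain.
- If $u=0$, order $dm/K$ draws are necessary and sufficient to reach the PAC-Bayes rate.
- If $u\ge\sqrt{m/K}$, order $m/K$ draws are necessary and sufficient. By Theorem 2, sufficiency holds for every class of classifiers.

### 5.2 ReLU networks

**Corollary 1.** *For fully connected ReLU networks with $L$ layers, $n$ units and a thresholded output, every prior and every $K\ge1$ satisfy*

$$s^*\lesssim\sqrt{K/m}+1/\sqrt N+p\min\big\{1,\sqrt{dL\ln(2n)/N}\big\}.$$

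*Suppose the prior is $\mathcal N(0,I)$ on weights and biases, and every hidden width exceeds a constant depending on $L$. If $d\ge d_0(A,L)$, $m,N,u+1\le d^A$ and $pm\le N+d$, then*

$$s^*\ge c_{A,L}\,p\min\big\{1,\sqrt{d/N}\big\}.$$

The proof is in Appendix C.2. The posterior lives in weight space, but the price of knowing it only through draws is set by the dimension of the input.

### 5.3 Discussion

Nguyen et al. use extracted features to reduce the size of their generator. Corollary 1 gives a second reason for doing so, as it also reduces the number of draws needed for a guarantee. The unlabelled query set of a few-shot task can serve as $U$, provided it is an independent sample from the task and the learner does not use it.

Our results concern information. We do not claim that the optimisations in Section 4 are efficient, and the lower bound does not cover methods that inspect the generator's code. Its constants are not optimised, so it gives no numerical verdict on the experiments of [1]. We leave open the logarithm in Theorem 3 and the rate for wide networks when $pm\gg N+d$.

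## 6 Conclusion

Replacing a posterior's density by its draws has a cost that no divergence estimator avoids. For linear classifiers without unlabelled data, the cost beyond Monte Carlo error is $\min\{1,\sqrt{d/(m+N)}\}$. A surrogate posterior and a small unlabelled sample restore the PAC-Bayes rate in any dimension.

## Appendix A: Proof of the Lower Bound

We may assume that $A$ is an integer. Set

$$M=12A+24,\qquad k=12M+12,\qquad \zeta=d^{-M}.$$

Throughout, $d$ is large in terms of $(A,\rho_0)$, and $o(1)$ is uniform in all other parameters. Let $\mu$ be the uniform law on the unit sphere of $\mathbb R^d$, and write $\nu q=\int q\,d\nu$.

### A.1 A tilt that preserves moments

Let $a(V)$ be the unit vector along $\mathbb E_z[zF(z,V)]$, or a fixed unit vector if this expectation vanishes. Under $P$, the vector $\xi=W^\top a(V)$ is standard normal and independent of $V$. Given $V$, it is also independent of $(I-aa^\top)W$. For unit $x$ we therefore have

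$$\mathbb E_P[h_w(x)\mid\xi]=\ell(\langle\xi,x\rangle),\qquad \ell(s):=\mathbb E_{V,z}F\big(sa+(I-aa^\top)z,V\big).$$

Moreover, $\mathbb E[Z\ell(Z)]=\rho$ for a standard normal scalar $Z$.

The direction $\omega=\xi/|\xi|$ has law $\mu$ and is independent of $T=|\xi|/\sqrt d$. With $\ell_d(s)=\mathbb E\,\ell(Ts)$,

$$\mathbb E_P[h_w(x)\mid\omega]=\ell_d(\sqrt d\langle\omega,x\rangle)=:\bar h_x(\omega).$$

The number $\theta=\mu\bar h_x$ is the same for all unit $x$. Let $\pi_d(s)\propto(1-s^2/d)_+^{(d-3)/2}$ be the density of $\sqrt d\langle\omega,x\rangle$.

**Lemma 1.** *There are $\beta_0=\beta_0(k,\rho_0)>0$ and, for large $d$, a smooth function $\gamma$ with $|\gamma|,|\gamma'|,|\gamma''|\le1$ such that*

$$\int s^j\gamma(s)\pi_d(s)\,ds=0\quad(0\le j<k),\qquad \beta:=\int\ell_d\,\gamma\,\pi_d\ge\beta_0 .$$

*Proof.* The functions $\ell:\mathbb R\to[0,1]$ with $\mathbb E[Z\ell(Z)]\ge\rho_0$ form a weak-* compact subset of $L^\infty$. None is a polynomial almost everywhere, since a bounded polynomial is constant. Each therefore has a non-zero $k$th distributional derivative, so $\int\ell\chi^{(k)}>2$ for some $\chi\in C_c^\infty$. By compactness, $\chi$ can be chosen from a finite list depending only on $(k,\rho_0)$.

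We have

$$\int\ell_d\chi^{(k)}=\mathbb E\int\ell(s)\,T^{-1}\chi^{(k)}(s/T)\,ds.$$

These dilations preserve the $L^1$ norm and are continuous in $L^1$, and $T\to1$ in probability. Hence the integral is at least $1$ for large $d$, uniformly in $\ell$.

On compact sets, $\pi_d$ converges in $C^2$ to the normal density. So $\gamma=\beta_0\chi^{(k)}/\pi_d$ satisfies the derivative bounds for a small fixed $\beta_0$. Integration by parts gives the moment conditions. ∎

Define

$$g_x(\omega)=\gamma(\sqrt d\langle\omega,x\rangle),\qquad \Gamma(x,x')=\mu(g_xg_{x'}).$$

The kernel $g$ is symmetric and $\mu g_x=0$. By the Funk–Hecke formula, it acts on the space $H_i$ of degree-$i$ spherical harmonics as a scalar $\lambda_i$. Lemma 1 gives $\lambda_i=0$ for $i<k$, and $\sum_i\lambda_i^2\dim H_i=\iint g^2\le1$.

The dimensions increase with $i$, and $\dim H_k\ge\binom dk$ because multilinear monomials are harmonic. Hence $\iint\Gamma^2=\sum_i\lambda_i^4\dim H_i\le\binom dk^{-1}$. By rotation invariance,

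$$\mu|\Gamma(x,\cdot)|\le(k/d)^{k/2}\quad\text{for every unit }x. \tag{3}$$

Call a probability measure $\nu$ on the sphere *spread* if $\int\omega\omega^\top d\nu\preceq(2/d)I$. For such $\nu$ and $|q|\le2$, the second derivative of $x\mapsto\nu(qg_x)$ along a geodesic with unit tangent $e$ satisfies

$$\Big|\int\big[\gamma''\,d\,\langle\omega,e\rangle^2-\gamma'\sqrt d\,\langle\omega,x\rangle\big]q\,d\nu\Big|\le2(2+\sqrt2)\le8. \tag{4}$$

Since $\mu$ is spread, (3), (4) and Lemma 3 (Appendix D) give

$$\mu\exp\big(d|\Gamma(x,\cdot)|/128\big)\le1+2d(k/d)^{k/6}\le1+\zeta^2. \tag{5}$$

### A.2 Hiding many tilts

**Lemma 2.** *Suppose $n,N\le3d^A$, $0<\varepsilon\le1/2$ and $\varepsilon^2\max\{n,N\}\le d/512$. Let $x_1,\dots,x_n$ be independent with law $\mu$. Let $\nu_j$ be the probability measure proportional to $\prod_{i\le j}(1+\varepsilon g_{x_i})\,\mu$. Then:*

*(a) $\mathbb E|\nu_jq-\mu q|\le2\zeta\|q\|_\infty$ for every $j\le n$ and every fixed bounded $q$;*

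*(b) $\mathrm{TV}\big(\mathbb E[\nu_n^{\otimes N}],\mu^{\otimes N}\big)\le3d^{-3/2}$.*

*Proof.* (a) Let $Z_q=\mu\big(q\prod_{i\le j}(1+\varepsilon g_{x_i})\big)$. Its mean is $\mu q$. By symmetry of $g$ and (5),

$$\operatorname{Var}Z_q=\iint q(\omega)q(\omega')\big[(1+\varepsilon^2\Gamma(\omega,\omega'))^j-1\big]\,d\mu\,d\mu\le\|q\|_\infty^2\iint\big(e^{n\varepsilon^2|\Gamma|}-1\big)\,d\mu\,d\mu\le\zeta^2\|q\|_\infty^2 .$$

Since $\nu_jq=Z_q/Z_1$, we also have $|\nu_jq-Z_q|\le\|q\|_\infty|1-Z_1|$. Applying the variance bound to $q$ and to $1$ proves (a).

(b) We add the tilts one at a time. Fix $j<n$ and put $\Sigma(x,x')=\operatorname{Cov}_{\nu_j}(g_x,g_{x'})$. Then

$$|\Sigma(x,x')|\le|\nu_j(g_xg_{x'})-\Gamma(x,x')|+|\Gamma(x,x')|+|\nu_jg_x|.$$

Part (a) and (3) give $\mathbb E\iint|\Sigma|\,d\mu\,d\mu\le5\zeta$. Applying (a) to the $d^2$ entries of $\omega\omega^\top$, followed by Markov's inequality, shows that $\nu_j$ is spread except with probability $2d^3\zeta$.

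Let $G=\{x:\mu|\Sigma(x,\cdot)|\le\sqrt\zeta\}$ when $\nu_j$ is spread, and let $G$ be empty otherwise. Then

$$\mathbb E\,\mu(G^c)\le5\sqrt\zeta+2d^3\zeta\le6\sqrt\zeta. \tag{6}$$

Condition on $x_1,\dots,x_j$. If $x_{j+1}=x$, the density of $\nu_{j+1}$ with respect to $\nu_j$ is

$$Y_x=\frac{1+\varepsilon g_x}{1+\varepsilon\nu_jg_x}.$$

The denominator is at least $1/2$, so $0\le\nu_j(Y_xY_{x'})\le1+4\varepsilon^2|\Sigma(x,x')|$.

Define $\Lambda=\int_GY_x^{\otimes N}\mu(dx)$. Under $\nu_j^{\otimes N}$ its mean is $\mu(G)$. For $x\in G$, the function $\Sigma(x,\cdot)$ satisfies (4) with $q=g_x-\nu_jg_x$. Since $4N\varepsilon^2\le d/128$, Lemma 3 gives

$$\nu_j^{\otimes N}(\Lambda^2)\le\int_G\int e^{4N\varepsilon^2|\Sigma(x,x')|}\mu(dx')\mu(dx)\le1+2d\zeta^{1/6}.$$

Consequently $\nu_j^{\otimes N}\big((\Lambda-1)^2\big)\le2d\zeta^{1/6}+2\mu(G^c)$. The full mixture density exceeds $\Lambda$ by a non-negative function of mean $\mu(G^c)$. Thus

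$$2\,\mathrm{TV}\big(\mathbb E_{x_{j+1}}[\nu_{j+1}^{\otimes N}],\nu_j^{\otimes N}\big)\le\sqrt{2d\zeta^{1/6}+2\mu(G^c)}+\mu(G^c).$$

Average over $x_1,\dots,x_j$. Convexity of total variation, Jensen's inequality and (6) give

$$\mathrm{TV}\big(\mathbb E[\nu_{j+1}^{\otimes N}],\mathbb E[\nu_j^{\otimes N}]\big)\le\sqrt d\,\zeta^{1/12}=d^{-A-3/2}.$$

Summing over $j<n$ proves (b). ∎

### A.3 Proof of Theorem 1

**The task.** Put

$$r=\lceil2pm\rceil,\qquad \varepsilon=\frac1{32}\min\Big\{1,\sqrt{\frac d{N+pm}}\Big\}.$$

Since $\max\{r,N\}\le2(N+pm)$, Lemma 2 applies for every $n\le r$.

Draw independent *anchors* $x_1,\dots,x_r\sim\mu$. Under $\mathcal D$ the label is $0$. The input is a uniformly chosen anchor with probability $p/10$, and is otherwise drawn from $\mu$. For every choice of anchors, $L_S(P)=L_{\mathcal D}(P)=\theta$.

**The alternative learner.** Let $I$ index the anchors absent from $S$, and let $\nu\propto\prod_{i\in I}(1+\varepsilon g_{x_i})\mu$. The alternative learner returns the posterior $Q_S$ with density $(d\nu/d\mu)(\omega)$ relative to $P$. The conditional law of $w$ given $\omega$ is unchanged, so $f_{Q_S}(x)=\nu\bar h_x$.

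The expected number of training inputs at anchors is $pm/10\le r/20$. Hence $|I|\ge r/2$ with probability at least $0.9$.

**Its risk.** Condition on $S$ and on the mixture component that produced each training input. The anchors in $I$ are still independent with law $\mu$. If $x$ is a fixed unit vector or an observed anchor, Lemma 2(a) gives $\mathbb E|f_{Q_S}(x)-\theta|\le2\zeta$.

For $i\in I$, condition also on $x_i$, and let $\nu'$ omit its tilt. Then

$$f_{Q_S}(x_i)=\frac{\nu'\big(\bar h_{x_i}(1+\varepsilon g_{x_i})\big)}{1+\varepsilon\nu'g_{x_i}}.$$

In mean absolute deviation, the numerator is within $3\zeta$ of $\theta+\varepsilon\beta$ and the denominator is within $\zeta$ of $1$. The ratio lies in $[0,1]$, so $\mathbb E|f_{Q_S}(x_i)-\theta-\varepsilon\beta|\le4\zeta$. Integrating over the input gives

$$\mathbb E\Big|L_{\mathcal D}(Q_S)-\theta-\frac{p\varepsilon\beta}{10}\frac{|I|}r\Big|\le4\zeta=o(p\varepsilon\beta_0).$$

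Therefore $L_{\mathcal D}(Q_S)\ge\theta+p\varepsilon\beta_0/40$ with probability at least $0.9-o(1)$. Validity holds for each choice of anchors. Under the alternative learner, it follows that

$$\Pr\big(B\ge\theta+p\varepsilon\beta_0/40\big)\ge0.8-o(1). \tag{7}$$

**Comparison with the prior.** With probability at least $1-up/10\ge0.9$, no input of $U$ is an anchor. On this event, further conditioning on $U$ leaves the anchors in $I$ independent and uniform. By Lemma 2(b), the conditional law of the draws is then within $o(1)$ of $P^{\otimes N}$ in total variation.

The pair $(S,U)$ has the same law under both learners. So the event in (7) has probability at least $0.7-o(1)\ge1/2$ under the learner $Q_S=P$. This probability is an average over the anchors, and some fixed choice of them attains it. ∎

## Appendix B: Proofs of the Upper Bounds

Write $Q=Q_S$. Given $S$, the quantity $L_{\mathcal D}(\hat f)$ is an average of $N$ independent variables in $[0,1]$ with mean $L_{\mathcal D}(Q)$. With probability at least $1-e^{-t}$, Hoeffding's inequality gives

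$$L_{\mathcal D}(Q)\le L_{\mathcal D}(\hat f)+\sqrt{t/(2N)}. \tag{8}$$

### B.1 Proof of Theorem 2(a) and (b)

We have $L_{\mathcal D}(\hat f)\le L_{\mathcal D}(R)+\|\Delta_R\|_{\mathcal D}$. Bound the first term by (1). Bound the second by Lemma 5, which applies because $\Delta_R$ is independent of $U$. Together with (8), this proves (a).

For (b), each of $\|\hat f-f_Q\|_S$ and $\|\hat f-f_Q\|_{\mathcal D}$ has conditional mean at most $1/(2\sqrt N)$. By McDiarmid's inequality, each is at most $2\sqrt{t/N}$ except with probability $e^{-t}$. Intersect these two events with (2), the event of Lemma 4, and the second inequality of Lemma 5 for $|\Delta_R|$. The total failure probability is at most $6e^{-t}$.

Fix $Q'$ and let $\alpha$ be the bracket in (b). The triangle inequality gives $\|\Delta_{Q'}\|_S+\|\Delta_{Q'}\|_{\mathcal D}\lesssim\alpha$ and $J(Q')\lesssim\alpha$. Hence $J(R)\lesssim\alpha$ and $\|f_R-f_{Q'}\|_S\lesssim\alpha$.

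Lemma 4 now gives $\|f_R-f_{Q'}\|_{\mathcal D}\lesssim\alpha$, and so $\|\Delta_R\|_{\mathcal D}\lesssim\alpha$. Lemma 5 gives $\|\Delta_R\|_U\lesssim\alpha$. Finally,

$$L_S(R)-L_S(Q)\le\|\Delta_R\|_S+\|\hat f-f_Q\|_S\lesssim\alpha.$$

This bounds every term of $B$. ∎

### B.2 Proof of Theorem 2(c)

We use the following consequence of [16, Theorem 1]. Let a loss take values in $[0,2]$ and have an $H$-Lipschitz derivative. Let a function class have worst-case Rademacher complexity $\mathfrak R_m$. With probability at least $1-e^{-t}$, every function in the class has population loss at most twice its empirical loss plus $C(H\mathfrak R_m^2\ln^3m+t/m)$.

Differences of mean predictions have $\mathfrak R_m\lesssim\sqrt{v/m}$ [15]. Set $b=\sqrt{v\ln^3(m)/(pm)}$. On $[-1,1]$, take the Huber loss

$$\psi(z)=\begin{cases}z^2/(2b),&|z|\le b,\\ |z|-b/2,&|z|>b.\end{cases}$$

Outside this interval, let its slope return to zero at rate $1/b$. Then $0\le\psi\le2$ and $H=1/b$. On $[-1,1]$ we have $\psi(z)\le|z|\le\psi(z)+\min\{|z|,b\}$.

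Choose $R$ as before, but omit the last term of $J$. Put $q=\min\{|\Delta_R|,b\}$. The cited result and Lemma 5 give, except with probability $2e^{-5}$,

$$\|\Delta_R\|_{\mathcal D}\le2\|q\|_U+2\|\Delta_R\|_S+C(pb+1/m).$$

Use this expression in place of $2\|\Delta_R\|_U+4tp\|\Delta_R\|_\infty$ in $B$. Validity follows as in B.1.

For tightness, replace $tp\eta$ by $pb=\sqrt{pv\ln^3(m)/m}$ in $\alpha$. The argument of B.1 again gives $J(R)+\|\Delta_R\|_{\mathcal D}\lesssim\alpha$. Lemma 5 gives $\|q\|_U\lesssim\alpha$, and $1/m\le\kappa(Q')$. ∎

### B.3 Proof of Proposition 1

On the event (2), $N^{-1}\sum_j\phi_\nu(w_j)-\eta\|\nu\|\le\mathbb E_Q\phi_\nu$ for every $\nu$. The Donsker–Varadhan inequality then gives $\widehat K\le\mathrm{KL}(Q\|P)$.

The gap $G(w)=L_{\mathcal D}(h_w)-L_S(h_w)$ equals a constant plus $\phi_\nu(w)$ for some $\nu$ with $\|\nu\|\le2$. Constants cancel in the definition of $\widehat K$. So for all $\lambda>0$,

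$$\lambda\big(L_{\mathcal D}(\hat f)-L_S(\hat f)\big)\le\widehat K+2\lambda\eta+\ln\mathbb E_Pe^{\lambda G}.$$

Maurer's bound [18] and Pinsker's inequality give $\mathbb E_S\mathbb E_Pe^{2mG^2}\le2\sqrt m$. Also, $\lambda G\le\lambda^2/(8m)+2mG^2$. By Markov's inequality, with probability at least $1-e^{-t}$, the logarithm is at most $\lambda^2/(8m)+\ln(2\sqrt m)+t$ for all $\lambda$ simultaneously. Optimise over $\lambda$ and apply (8). ∎

## Appendix C: Rates for the Base Models

### C.1 Proof of Theorem 3

**Upper bound.** Here $v=d^*=d$. Take $t=5$ and $Q'=Q_S$. The certificate $B=1$ has slack at most $1$.

If $pm\le N+d$, then $\min\{1,\sqrt{d/N}\}\le\sqrt3\min\{1,\sqrt{d/(N+pm)}\}$, and Theorem 2(b) gives the claim.

Otherwise the third summand in $\mathcal R$ is at least $\sqrt{pd/(2m)}$. For $u\ge1$, apply Theorem 2(c). For $u=0$, use $B=L_S(\hat f)+C\sqrt{d/m}+C/\sqrt N$. Its validity and slack follow from the VC theorem and Hoeffding's inequality.

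**Lower bound.** It suffices to treat each summand separately, truncated at $1$. Theorem 1 supplies the third.

For the second, let $\mathcal D$ be the point mass at $(e_1,0)$ and put $\tau=1/(4\sqrt N)$. The posterior with density $1+2\tau\operatorname{sign}\langle w,e_1\rangle$ relative to $P$ has risk $1/2+\tau$ and divergence at most $4\tau^2$. By Pinsker's inequality, its $N$ draws are within total variation $0.36$ of prior draws. A valid certificate is therefore at least $1/2+\tau$ with probability at least $0.54$ under $Q_S=P$. Hence $s^*\ge\tau$.

For the first, let $j=\lfloor\min\{K,m\}\rfloor$. Take inputs uniform on $e_1,\dots,e_j$, with independent fair labels. Let $Q_S$ be $P$ conditioned on predicting a majority training label at each $e_a$, with ties broken in a fixed way. Its divergence is $j\ln2\le K$. Its generalisation gap is $X/(2m)$, where

$$X=\sum_{a=1}^j|X_a|,\qquad X_a=\sum_{i=1}^m(2y_i-1)\mathbb 1[x_i=e_a].$$

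We have $\mathbb EX_a^2=m/j$ and $\mathbb EX_a^4\le4(m/j)^2$. Hölder's inequality gives $\mathbb EX\ge\sqrt{jm}/2$, while $\mathbb EX^2\le jm$. By the Paley–Zygmund inequality, the gap is at least $\sqrt{j/m}/40$ with probability at least $0.81/4>0.2$.

A valid certificate with slack $s$ forces the gap to be at most $s$ with probability at least $0.8$. Thus $s^*\ge\sqrt{j/m}/40$. ∎

### C.2 Proof of Corollary 1

Fix $j\ge d$ networks. On a region of inputs where their earlier activation patterns are fixed, the next layer has at most $jn$ pre-activations in total, each affine in $x$. These take at most $(ejn/d)^d$ positivity patterns. Shattering the networks therefore requires $2^j\le(ejn/d)^{dL}$. Since $L\le n$, this gives $d^*\lesssim dL\ln(2n)$, and Theorem 2 proves the upper bound.

For the lower bound, by Theorem 1 it suffices to bound $\rho$ below in terms of $L$. For unit inputs with inner product $s$, the Hermite expansion gives

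$$\mathbb E_P[h_w(x)h_w(x')]=\sum_ib_is^i,\qquad b_i\ge0,\quad\sum_ib_i\le1,$$

where $b_1=\mathbb E_V|\mathbb E_z[zF(z,V)]|^2\le\rho$.

Let all hidden widths tend to infinity. By the law of large numbers, applied layer by layer, this function converges to

$$\frac14+\frac1{2\pi}\arcsin\Big(\Upsilon^{\circ(L-1)}\big(\tfrac{1+s}2\big)\Big),\qquad \Upsilon(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)c}{\pi}.$$

Here $\Upsilon$ is the normalised arc-cosine kernel [17]. Since $\Upsilon'(c)=1-\arccos(c)/\pi$, the limit has positive derivative at $s=0$. The power series are uniformly bounded on the unit disc, so $b_1$ converges to that derivative by Vitali's theorem. None of these quantities depends on $d$. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 3.** *Let $d\ge4$, and let $\psi$ be a $C^2$ function on the unit sphere. Suppose its second derivatives along unit-speed geodesics are at most $8$ in absolute value, and $\mu|\psi|\le\tau$ for some $0<\tau\le d^{-3}$. Then*

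$$\mu\, e^{d|\psi|/128}\le1+2d\tau^{1/3}.$$

*Proof.* Put $f=\psi/8$. Its spherical Laplacian is at most $d-1$ in absolute value, so integration by parts gives $\mu|\nabla f|^2\le(d-1)\tau$. The set $E=\{|f|+|\nabla f|^2\le\tau^{1/3}\}$ therefore satisfies $\mu(E^c)\le d\tau^{2/3}\le1/2$.

Let $s(x)$ be the geodesic distance to $E$. Taylor's formula at a nearest point $x_0\in E$ gives

$$|f(x)|\le|f(x_0)|+s|\nabla f(x_0)|+s^2/2\le\tau^{1/3}+s^2.$$

Lévy's concentration inequality [19] gives $\mu(s>a)\le e^{-(d-2)a^2/2}\le e^{-da^2/4}$, and hence $\mu e^{ds^2/8}\le2$.

Put $y=d\tau^{1/3}\le1$. Using $s=0$ on $E$ and Cauchy–Schwarz on $E^c$,

$$\mu e^{d|f|/16}\le e^{y/16}\big(1+\sqrt{2\mu(E^c)}\big)\le e^{y/16}(1+y)\le1+2y. \qquad∎$$

**Lemma 4.** *With probability at least $1-2e^{-t}$, inequality (1) holds and, for all $R,R'$,*

$$\|f_R-f_{R'}\|_{\mathcal D}\le\|f_R-f_{R'}\|_S+4\max\{\kappa(R),\kappa(R')\}.$$

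*Proof.* For an integer $j\ge1$, let $\mathcal F_j=\{f_R:\mathrm{KL}(R\|P)\le j\}$. For independent signs $\sigma_i$, the Donsker–Varadhan and Jensen inequalities with Hoeffding's lemma give

$$\mathbb E_\sigma\sup_{f\in\mathcal F_j}\frac1m\sum_i\sigma_i\big(f(x_i)-\tfrac12\big)\le\inf_{\lambda>0}\Big(\frac j\lambda+\frac\lambda{8m}\Big)=\sqrt{\frac j{2m}}.$$

By contraction, the classes $\{|f-y|\}$ and $\{|f-f'|\}$, with $f,f'\in\mathcal F_j$, have Rademacher complexity at most $\sqrt{2j/m}$. Symmetrisation and McDiarmid's inequality bound the one-sided uniform deviation of each class by

$$2\sqrt{2j/m}+\sqrt{(j+t)/(2m)},$$

except with probability $e^{-j-t}$. Take a union bound over both classes and all $j$. Then choose $j$ to be the least integer exceeding the divergences concerned. ∎

**Lemma 5.** *Let $q:\mathbb R^d\to[0,b]$ be fixed independently of $U$. Each of the following holds with probability at least $1-e^{-t}$:*

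$$\|q\|_{\mathcal D}\le2\|q\|_U+4tpb,\qquad \|q\|_U\le2\|q\|_{\mathcal D}+2tpb .$$

*Proof.* The cases $u=0$ and $b=0$ are immediate. Otherwise, use $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$. They show that both

$$\exp\big(u(\|q\|_{\mathcal D}/2-\|q\|_U)/b\big)\quad\text{and}\quad\exp\big(u(\|q\|_U-2\|q\|_{\mathcal D})/b\big)$$

have mean at most $1$. Apply Markov's inequality and $1/u\le2p$. ∎
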